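# Does Conformal Prediction Need Held-Out Data or Retraining?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction turns a trained model into prediction sets with finite-sample coverage. For general models, it pays for this guarantee by withholding data from training or by training again. Existing shortcuts either lose the guarantee or enlarge the sets by a worst-case stability bound. We show that neither price is necessary for models trained by noisy stochastic gradient descent, with any loss and architecture. Our method, *DCP* (**D**ecoy **C**onformal **P**rediction), calibrates one unmodified training run on its own training data and has exactly the nominal coverage. After $k$ epochs on $n$ records, with bounded leakage per record, its sets disagree with those of an oracle that knows the data distribution with probability $O(\sqrt{k/n})$, even when the model overfits. We prove a matching lower bound for every valid single-run method, and show that both gradient access and minibatch sampling are necessary.

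## 1 Introduction

A model usually fits its training records better than it fits new ones, so prediction sets calibrated on training errors cover too rarely. Conformal prediction offers two remedies. The split method calibrates on records withheld from training (Papadopoulos et al., 2002). It is unavailable once a model has been trained on everything. The full method withholds nothing, but retrains for every test input and candidate label (Vovk et al., 2005). The jackknife+ lies between them: it trains $n$ models and guarantees coverage $1-2\alpha$ at nominal level $1-\alpha$ (Barber et al., 2021).

Several lines of work seek a method that trains once, on all the data, and keeps the guarantee. Some approximate retraining with influence functions or importance sampling, giving up finite-sample validity (Fong & Holmes, 2021; Martinez et al., 2023; Tailor et al., 2025). Others correct the training errors using a stability or differential privacy bound (Ndiaye, 2022; Lee & Zhang, 2025; Cho & Awan, 2026). These corrections vanish only when the bound already rules out overfitting. This leaves open whether a single training run on a general nonconvex loss can give sets that are both exactly valid and asymptotically as good as an oracle's.

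**Contributions.** We settle this question for noisy SGD, including the standard form of DP-SGD (Abadi et al., 2016). We first show that no correction based on scores and privacy parameters alone can succeed (Section 3.1). We then introduce DCP, which hides each minibatch among decoys that could have produced the same update. Its coverage is exactly $1-\alpha$, conditionally on the trained model (Section 3.2). With bounded leakage, it is as accurate as split conformal prediction with order $n/k$ fresh records (Section 3.3). In comparison, the expected number of records that the run never sampled is at most $ne^{-k}$. Finally, we prove that $n/k$ is optimal and that polynomial time suffices, without any mixing assumption (Section 4).

## 2 Preliminaries

We describe the training algorithm (Section 2.1) and the calibration problem (Section 2.2).

### 2.1 Noisy SGD

Let $z_1,\dots,z_n$ be the training records, let $z_0=(x_0,y_0)$ be the test record, and put $N=n+1$. Training starts from a state $w_0$, which may include auxiliary randomness. All assumptions on the records are understood conditionally on $w_0$. For $t=1,\dots,T$, the algorithm draws independent indicators $b_{t,i}\sim\mathrm{Bernoulli}(q)$ and computes

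$$
G_t=\sum_{i=1}^n b_{t,i}\,g_t(z_i)+\sigma\zeta_t,\qquad \zeta_t\sim\mathcal N(0,I_d). \tag{1}
$$

Here $\sigma>0$, and $g_t(z)=g(w_{t-1},z)$ is a clipped gradient with $\|g_t(z)\|\le1$. The next state $w_t$ is any measurable function of $(w_0,G_1,\dots,G_t)$, so momentum and adaptive optimizers are allowed. We assume no convexity or smoothness. Write $V=(w_0,G_1,\dots,G_T)$ and define

$$
k=qT,\qquad \kappa=e^{1/\sigma^2}-1,\qquad \mu^2=\frac{Tq^2\kappa}{1-q}.
$$

Thus $k$ is the number of epochs. We call $\mu$, defined for $q<1$, the *leakage*. Up to the factor $(1-q)^{-1/2}$, it is the asymptotic Gaussian differential privacy parameter of Bu et al. (2020).

### 2.2 Single-Run Calibration

The trained model defines a nonconformity score $s(z)=s(w_T,z)$, such as its loss on $z$. Write $s_i=s(z_i)$.

**Definition 2.1 (Single-Run Calibrator).** A single-run calibrator is a possibly randomized rule that decides whether to exclude a candidate record from the prediction set. It sees the candidate, the training records, the minibatches, the trajectory, the parameters $(q,T,\sigma)$, and the functions $g_1,\dots,g_T$ and $s(w_T,\cdot)$. It has no access to gradients or scores at states that the run did not visit. It is *valid* if it excludes $z_0$ with probability at most $\alpha$ for every gradient map, update rule, score and exchangeable law of $(z_0,\dots,z_n)$.

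Validity alone is trivial, since a rule can include every label. We therefore compare with an oracle. Suppose the records are i.i.d. from $\mathcal D$, and let $u$ be an independent uniform variable on $[0,1]$, available to the calibrator. The oracle excludes $z$ when $p^*(z)\le\alpha$, where

$$
p^*(z)=\mathcal D\{z':s(z')>s(z)\}+u\,\mathcal D\{z':s(z')=s(z)\}.
$$

**Definition 2.2 (Calibration Error).** The calibration error $\Delta$ is the probability that the calibrator and the oracle disagree on $z_0$.

For fixed $\alpha$ and continuous scores, split conformal prediction with $m$ fresh records has $\Delta=\Theta(m^{-1/2})$. The oracle has coverage $1-\alpha$ given the training data and the run. Hence $\Delta$ also bounds the expected absolute error of a calibrator's training-conditional coverage.

## 3 One Training Run is Sufficient

We show that scores alone are insufficient (Section 3.1), define our method (Section 3.2), and bound its error (Section 3.3).

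### 3.1 Limitations of Calibrating with Scores Alone

Call a calibrator *score-only* if it uses only $(s_0,\dots,s_n)$ and the parameters $(q,T,\sigma)$. This includes every rule that adjusts a quantile of the training scores according to a privacy guarantee.

**Proposition 3.1 (Scores Are Insufficient).** For every $\alpha\in(0,1)$ and $\mu_0>0$ there is $c>0$ with the following property. If $k\ge8$ and $q\sqrt T/\sigma=\mu_0$, then for every $n$, every valid score-only calibrator has $\Delta\ge c$ on some i.i.d. instance.

The proof is in Appendix D.1. For $\sigma\ge1$ and $q\le1/2$ we have $\mu_0\le\mu\le2\mu_0$. Constant leakage therefore permits a constant amount of overfitting, which the training scores do not reveal.

### 3.2 Decoy Conformal Prediction

Consider an observer who sees the trajectory and the $N$ records in random order, and must guess which record was withheld. The observer's posterior probabilities are valid conformal weights (Prinster et al., 2024; Barber & Tibshirani, 2025). However, their formula sums over exponentially many minibatches. Revealing the true minibatches makes the posterior tractable, but gives weight zero to every record that was ever sampled. We instead reveal a collection of plausible minibatches that contains the true one at a secret position.

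Fix a candidate $z_0$. For $b\in\{0,1\}^{N}$, indexed by $0,\dots,n$, define

$$
\phi_t(b)=\exp\Big(-\frac{1}{2\sigma^2}\Big\|G_t-\sum_{i=0}^n b_i g_t(z_i)\Big\|^2\Big),\qquad
\nu_t(b)\propto q^{|b|}(1-q)^{N-|b|}\phi_t(b).
$$

The *decoy chain* for step $t$ runs in continuous time. It proposes to flip coordinate $i$ at rate $q$ if $b_i=0$, and at rate $1-q$ if $b_i=1$. It accepts a proposed state $b'$ with probability $\phi_t(b')/(\phi_t(b)+\phi_t(b'))$, the rule of Barker (1965). The chain is irreducible and reversible with respect to $\nu_t$.

Given a path length $S>0$, DCP proceeds as follows.

1. For each $t$, draw $U_t$ uniformly from $[0,S]$. Start two independent copies of the chain at the true minibatch $b_t$, with $b_{t,0}=0$. Use one to fill $[U_t,S]$ forward and the other to fill $[0,U_t]$ backward. Call the resulting path $\beta_t$.

2. Give record $i\in\{0,\dots,n\}$ the weight
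$$
\pi_i=\prod_{t=1}^T\frac1S\int_0^S\frac{1-\beta_{t,i}(\tau)}{1-q}\,d\tau. \tag{2}
$$

3. Exclude the candidate if $\hat p(z_0)\le\alpha$, where
$$
\hat p(z_0)=\frac{\sum_{i=0}^n\pi_i\big(\mathbf 1\{s_i>s_0\}+u\mathbf 1\{s_i=s_0\}\big)}{\sum_{i=0}^n\pi_i}. \tag{3}
$$

The prediction set is $\hat C(x)=\{y:\hat p(x,y)>\alpha\}$. Since $\pi_0>0$ almost surely, it is well defined. Step 1 is the serial construction of Besag & Clifford (1989), applied separately to each minibatch. Up to a common factor, $\pi_i$ is the probability that record $i$ is never used when one decoy is drawn from each path.

**Theorem 3.2 (Exact Coverage).** Let $z_0,\dots,z_n$ be exchangeable. For all $q\in(0,1)$, $\sigma>0$, $S>0$ and $\alpha\in(0,1)$,

$$
\mathbb P\big(y_0\in\hat C(x_0)\mid V\big)=1-\alpha\quad\text{almost surely.}
$$

The proof is in Appendix B. It places no restriction on the leakage or the path length. As $S\to0$, DCP becomes split conformal prediction on the records that were never sampled. Longer paths allow the other records to contribute.

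### 3.3 Accuracy of DCP

**Theorem 3.3 (Distance to the Oracle).** Let the records be i.i.d., let $q\le1/2$, and take $S\ge256(2+\kappa)(1+\mu)^2kN$. Put

$$
\Lambda=e^{\mu^2+1}\big(1+6(2+\mu^2)k\big).
$$

Then DCP satisfies $\Delta\le\sqrt{\Lambda/N}$ for every $\alpha$. Moreover, for every fixed candidate $z$,

$$
\mathbb E\,|\hat p(z)-p^*(z)|\le2e^{(\mu^2+1)/2}\sqrt{\Lambda/N}.
$$

The proof is in Appendix C. Neither bound depends on the dimension, the loss or the data distribution. For bounded $\mu$ and $k\ge1$, both are $O(\sqrt{k/n})$. The second bound also applies to incorrect labels, so DCP excludes, with high probability, any label that the oracle excludes with a margin.

The main difficulty is that the score function and all the weights depend on the same run. Exact unbiasedness holds for weights that remove two records at once, whereas the variance of Equation 3 involves products $\pi_i\pi_j$. Comparing the two directly loses a factor exponential in $k$. We avoid this loss by using the inverse of each step's decoy covariance to split that covariance into two positive semidefinite matrices. One has a small diagonal and the other has small off-diagonal rows (Lemma C.1).

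## 4 Optimality and Cost

### 4.1 A Matching Lower Bound

**Theorem 4.1 (Single-Run Lower Bound).** Let $\alpha\le1/2$, $q\in(0,1]$ and $k\ge8$. Every valid single-run calibrator satisfies, on some i.i.d. instance,

$$
\Delta\ge\frac{\alpha}{80}\min\left\{1,\sqrt{\frac{k}{(1-q)n+\sigma^2/q}}\right\}.
$$

The proof is in Appendix D.2. Fix $\alpha\le1/2$ and a bound on $\mu$. Suppose that $q\le1/2$, $8\le k\le n$, and $\sigma^2$ is at most the expected batch size $qn$. Theorems 3.2, 3.3 and 4.1 then give

$$
\inf_{\text{valid single-run calibrators}}\ \sup_{\text{i.i.d. instances}}\Delta=\Theta\big(\sqrt{k/n}\big).
$$

For full-batch training, where $q=1$, the lower bound is $(\alpha/80)\min\{1,\sqrt T/\sigma\}$. At a fixed privacy level, this does not decrease with $n$. Injected noise alone is therefore insufficient, and the randomness of the minibatches is essential.

### 4.2 Computational Cost

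Given the stored states and noise vectors, one proposal costs one per-record gradient and $O(d)$ arithmetic. The expected number of proposals per candidate is at most $2kNS$ (Appendix B). For bounded $\mu$ and $1/\sigma$, the choice of $S$ in Theorem 3.3 makes this $O(k^2n^2)$. The $T$ chains can run in parallel.

DCP can also use only the first $m$ training records. To do so, include the other records and their batch indicators in $w_0$, and subtract their contributions from $G_t$. The result is again an instance of Equation 1, so Theorems 3.2 and 3.3 hold with $m$ in place of $n$. For $k\ge1$, error $\delta$ is reached with $m=O(k/\delta^2)$, provided that many records exist. This takes $O(k^4/\delta^4)$ gradient evaluations per candidate, independently of $n$. One retraining takes $kn$ in expectation.

## 5 Conclusion

A model trained by noisy SGD can be calibrated exactly on its own training data. When the leakage is bounded, a run of $k$ epochs retains the calibration value of order $n/k$ fresh records, and no valid single-run method can extract more in the worst case.

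**Limitations.** We require independent minibatch sampling, added noise and a stored trajectory. Coverage holds at every leakage, but the accuracy bound deteriorates exponentially in $\mu^2$. The path length is not optimized, and using all $n$ records at our stated length costs more than retraining. The decoys depend on the candidate label, so the method is easiest to apply to classification. The lower bounds use validity under exchangeability and do not cover methods valid only for i.i.d. data. We report no experiments.

### Broader Impact Statement

DCP may help quantify uncertainty when no calibration data were reserved. It reads the training records and the secret training noise, so its prediction sets do not inherit the model's privacy guarantee.

## A Related Work

**Avoiding retraining.** Full conformal sets can be computed efficiently for special estimators such as ridge regression and the lasso (Vovk et al., 2005; Lei, 2019). Bagged ensembles can reuse out-of-bag predictions, with coverage $1-2\alpha$ (Kim et al., 2020). Ndiaye (2022) and Lee & Zhang (2025) use bounds on the effect of one record to obtain conservative sets. The closest setting to ours is that of Cho & Awan (2026), who calibrate private models on the full data. They obtain a coverage floor from privacy, observe that privacy alone does not recover the nominal level, and recover it asymptotically through further stability analysis. They also privatize calibration, which we do not. Our coverage is exact, and our accuracy bound does not require training and test scores to approach each other.

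**Weighted conformal prediction.** Likelihood-ratio weights were introduced for covariate shift by Tibshirani et al. (2019). The principle of weighting by the conditional law of the test index is known (Prinster et al., 2024; Barber & Tibshirani, 2025), and the last step in the proof of Theorem 3.2 is an instance of it. See Tibshirani et al. (2026) for the testing view of conformal prediction. Our contribution is a choice of conditioning information that makes this law both computable and rate-optimal for SGD.

**Membership inference and Monte Carlo.** Our weights are non-membership posteriors in the sense of Sablayrolles et al. (2019), and are related to importance-sampling cross-validation (Gelfand et al., 1992). Obtaining exact inference by conditioning on simulation randomness is familiar from Besag & Clifford (1989) and Andrieu & Roberts (2009). Equation 7 below uses the variance bound associated with Kipnis & Varadhan (1986), which we derive in the form needed.

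## B Proof for Theorem 3.2

Let $\mathbb P$ be the law of the actual experiment. Define a reference law $\mathbb Q$ in which record $0$ is also sampled with probability $q$ at each step and contributes to Equation 1. The decoy paths start from the resulting minibatches. Put

$$
\xi_i(b)=\frac{1-b_i}{1-q},\qquad O_i=\prod_{t=1}^T\xi_i(b_t).
$$

Multiplying $\mathbb Q$ by $O_i$ conditions on record $i$ never being sampled. In particular, $d\mathbb P/d\mathbb Q=O_0$. For $i\ne j$, multiplying by $O_iO_j$ removes both records from training.

Let $\mathcal F_t$ be generated by all the records, $w_0$, and $(G_l,\beta_l)_{l\le t}$. Write $\mathcal F=\mathcal F_T$. Define the path averages

$$
\langle f\rangle_t=\frac1S\int_0^Sf(\beta_t(\tau))\,d\tau,\qquad
\bar\xi_t=\langle\xi\rangle_t,\qquad M_t=\langle\xi\xi^\top\rangle_t .
$$

**Lemma B.1.** For all $i,j$,

$$
\mathbb E_{\mathbb Q}[O_i\mid\mathcal F]=\prod_t\bar\xi_{t,i}=\pi_i,\qquad
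\mathbb E_{\mathbb Q}[O_iO_j\mid\mathcal F]=\prod_tM_{t,ij}.
$$

*Proof.* Under $\mathbb Q$, condition on the records, everything before step $t$, and $G_t$. By Bayes' rule, $b_t$ has law $\nu_t$. By reversibility, for every value of $U_t$, the path $\beta_t$ is a stationary path of the chain on $[0,S]$. Hence $U_t$ remains uniform given $\beta_t$. Later steps depend on step $t$ only through $G_t$. Therefore $U_1,\dots,U_T$ are independent and uniform given $\mathcal F$. Both identities follow from $b_t=\beta_t(U_t)$. ∎

*Proof of Theorem 3.2.* Let $\Pi=\sum_i\pi_i$. Let $\hat p_i$ be the right side of Equation 3 with $s_i$ in place of the comparison score $s_0$, and set $\hat p_i=1$ if $\Pi=0$. The randomized probability integral transform for the weights $\pi_i/\Pi$ gives

$$
\sum_i\pi_i\,\mathbb Q(\hat p_i\le\alpha\mid\mathcal F)=\alpha\Pi. \tag{4}
$$

Under $\mathbb Q$, relabeling the records preserves the joint law and leaves $V$ unchanged. For every bounded function $h$, Lemma B.1 and Equation 4 therefore give

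$$
\begin{aligned}
\mathbb E_{\mathbb P}[h(V)\mathbf 1\{\hat p_0\le\alpha\}]
&=\mathbb E_{\mathbb Q}[h(V)\pi_0\mathbf 1\{\hat p_0\le\alpha\}]
=\frac1N\mathbb E_{\mathbb Q}\Big[h(V)\sum_i\pi_i\mathbf 1\{\hat p_i\le\alpha\}\Big]\\
&=\frac\alpha N\mathbb E_{\mathbb Q}[h(V)\Pi]
=\alpha\,\mathbb E_{\mathbb Q}[h(V)\pi_0]=\alpha\,\mathbb E_{\mathbb P}h(V).\qquad∎
\end{aligned}
$$

**Number of proposals.** Under $\mathbb Q$, given $\mathcal F_{t-1}$, each $\beta_t(\tau)$ has independent Bernoulli$(q)$ coordinates. Step $t$ thus makes $2q(1-q)NS$ proposals in expectation. Under $\mathbb P$, the same step is conditioned on $b_{t,0}=0$, which has probability $1-q$. The expectation is then at most $2qNS$, and the total is at most $2kNS$.

## C Proof for Theorem 3.3

In this appendix, expectations are under $\mathbb Q$ unless marked otherwise. Write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and

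$$
\rho=\frac q{1-q},\qquad \varepsilon=\frac{\mu^2+1}{T}.
$$

Since $q\le1/2$, we have $T\rho\le2k$. Given $\mathcal F_{t-1}$, the pair $(G_t,\beta_t(\tau))$ has the law of $(G_t,b_t)$ for every $\tau$. Hence

$$
\mathbb E_{t-1}\bar\xi_{t,i}=1,\qquad
\mathbb E_{t-1}\langle(\xi_i-1)^2\rangle_t=\rho,\qquad
\mathbb E_{t-1}M_{t,ij}=1\quad(i\ne j). \tag{5}
$$

### C.1 Splitting a Covariance Matrix

**Lemma C.1.** Let $\Sigma$ be positive definite. Put $D_i=1/(\Sigma^{-1})_{ii}$ and $v_i=\Sigma_{ii}-D_i$. There is a matrix $R$, depending continuously on $\Sigma$, such that $0\preceq R\preceq\Sigma$ and, for every $i$,

$$
(\Sigma-R)_{ii}\le v_i,\qquad \sum_{j\ne i}\frac{R_{ij}^2}{D_j}\le2v_i.
$$

*Proof.* Let $D=\mathrm{diag}(D_i)$ and $J=D^{1/2}\Sigma^{-1}D^{1/2}$. Then $J$ is positive definite with unit diagonal, and $\Sigma=D^{1/2}J^{-1}D^{1/2}$. Set

$$
R=D^{1/2}(2I-J)_+D^{1/2},
$$

where the positive part acts on eigenvalues. For $x>0$ we have $0\le(2-x)_+\le1/x$, so $0\preceq R\preceq\Sigma$. Also $(2-x)_+\ge2-x$, so $R_{ii}\ge D_i$. This proves the first inequality.

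For the second, checking $x\le2$ and $x>2$ separately shows that

$$
\big((2-x)_+-1\big)^2\le\frac{2(1-x)^2}{x}=2(x^{-1}-2+x).
$$

Applying this to $J$ and taking the $i$-th diagonal entry gives

$$
\sum_{j\ne i}\frac{R_{ij}^2}{D_iD_j}\le\Big[\big((2I-J)_+-I\big)^2\Big]_{ii}\le2\Big(\frac{\Sigma_{ii}}{D_i}-1\Big)=\frac{2v_i}{D_i}.\qquad∎
$$

We apply the lemma to the regularized path covariance

$$
\Sigma_t=M_t-\bar\xi_t\bar\xi_t^\top+\lambda_tI,\qquad
\lambda_t=\rho+\frac1N\|\bar\xi_t-\mathbf 1\|^2,
$$

and denote the resulting quantities by $D_{t,i}$, $v_{t,i}$ and $R_t$. Both $D_{t,i}$ and $R_{t,ii}$ are at most $\Sigma_{t,ii}$. Equation 5 and Jensen's inequality give $\mathbb E_{t-1}\Sigma_{t,ii}\le3\rho$, so

$$
\mathbb E_{t-1}D_{t,i}\le3\rho,\qquad\mathbb E_{t-1}R_{t,ii}\le3\rho. \tag{6}
$$

### C.2 Leakage of One Decoy Path

**Lemma C.2.** For $S$ as in Theorem 3.3, $\mathbb E_{t-1}[(\bar\xi_{t,i}-1)^2+v_{t,i}]\le\varepsilon$.

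*Proof.* Condition on $\mathcal F_{t-1}$ and drop the index $t$. Let $\Sigma_{-i}$ be $\Sigma$ with row and column $i$ removed. For a function $f$ of the minibatch, define $c(f)_j=\langle f\,(\xi_j-\bar\xi_j)\rangle$ for $j\ne i$, and the seminorm

$$
\|f\|_*^2=\langle f\rangle^2+c(f)^\top\Sigma_{-i}^{-1}c(f).
$$

The Schur complement formula gives $\|\xi_i-1\|_*^2=(\bar\xi_i-1)^2+v_i$. For any vector $\theta$, Cauchy–Schwarz gives

$$
(\theta^\top c(f))^2\le\big(\langle f^2\rangle-\langle f\rangle^2\big)\,\theta^\top\Sigma_{-i}\theta.
$$

Taking $\theta=\Sigma_{-i}^{-1}c(f)$ shows that $\|f\|_*^2\le\langle f^2\rangle$.

Let $L=L(G,b_{-i})$ be the ratio of the values of $\phi$ at $b_i=1$ and $b_i=0$. Let $\mathbb E^0$ denote expectation over $G$ given $b_{-i}$ and $b_i=0$. The Gaussian likelihood ratio satisfies $\mathbb E^0L=1$ and $\mathbb E^0L^2\le1+\kappa$. Given only $b_{-i}$, the law of $G$ has density $1-q+qL$ relative to that law. Decompose

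$$
\xi_i-1=(a-1)+r,\qquad a=\mathbb E[\xi_i\mid G,b_{-i}]=\frac1{1-q+qL},\qquad r=\xi_i-a.
$$

*The term $a-1$.* By stationarity,

$$
\mathbb E\|a-1\|_*^2\le\mathbb E(a-1)^2=\mathbb E\,\mathbb E^0\frac{q^2(L-1)^2}{1-q+qL}\le\frac{q^2\kappa}{1-q}=\frac{\mu^2}{T}.
$$

*The term $r$.* Let $h$ be a function of $b_{-i}$ alone and put $f=rh$. Fix $G$. Then $\mathbb E_\nu[f\mid b_{-i}]=0$. Let $\mathcal L$ be the generator of the chain, and let $\psi$ solve $-\mathcal L\psi=f$. A reversible continuous-time chain has nonnegative autocovariances, so

$$
\mathbb E[\langle f\rangle^2\mid G]\le\frac2S\int_0^\infty\mathbb E_\nu[f\,e^{\tau\mathcal L}f]\,d\tau=\frac2S\,\mathbb E_\nu[f\psi].
$$

The two flip rates of coordinate $i$ sum to $\gamma=(1-q+qL)/(1+L)$. Keeping only that coordinate in the Dirichlet form gives

$$
\mathbb E_\nu[f\psi]=-\mathbb E_\nu[\psi\mathcal L\psi]\ge\mathbb E_\nu\big[\gamma\,\mathrm{Var}_\nu(\psi\mid b_{-i})\big].
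$$

On the other hand, $\mathbb E_\nu[f\psi]=\mathbb E_\nu\mathrm{Cov}_\nu(f,\psi\mid b_{-i})$. By Cauchy–Schwarz, its square is at most

$$
\mathbb E_\nu\big[\mathrm{Var}_\nu(f\mid b_{-i})/\gamma\big]\cdot\mathbb E_\nu\big[\gamma\,\mathrm{Var}_\nu(\psi\mid b_{-i})\big].
$$

Combining these three bounds yields

$$
\mathbb E[\langle f\rangle^2\mid G]\le\frac2S\,\mathbb E_\nu\big[\mathrm{Var}_\nu(f\mid b_{-i})/\gamma\big]. \tag{7}
$$

Only the flip rates of one coordinate appear, which is why no mixing assumption is needed.

Now $\mathrm{Var}_\nu(f\mid b_{-i})=h^2\rho L/(1-q+qL)^2$. Averaging Equation 7 over $G$ and using $1-q+qL\ge1/2$, we obtain

$$
\mathbb E\langle rh\rangle^2\le\frac{2\rho}S\,\mathbb E\Big[h^2\,\mathbb E^0\frac{L(1+L)}{(1-q+qL)^2}\Big]\le\eta\,\mathbb Eh^2,\qquad\eta=\frac{8\rho(2+\kappa)}S. \tag{8}
$$

We have $\Sigma_{-i}\succeq\lambda I$ and $c(r)_j=\langle r(\xi_j-1)\rangle-\langle r\rangle(\bar\xi_j-1)$. The definition of $\lambda$ therefore gives

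$$
\|r\|_*^2\le(1+2N)\langle r\rangle^2+\frac2\rho\sum_{j\ne i}\langle r(\xi_j-1)\rangle^2.
$$

Apply Equation 8 with $h=1$ and with $h=\xi_j-1$. By the choice of $S$,

$$
\mathbb E\|r\|_*^2\le4N\eta\le\frac{64(2+\kappa)kN}{ST}\le\frac1{4(1+\mu)^2T}.
$$

Finally, the triangle inequality gives

$$
T\,\mathbb E\|\xi_i-1\|_*^2\le\Big(\mu+\frac1{2(1+\mu)}\Big)^2\le\mu^2+1.\qquad∎
$$

### C.3 Combining the Steps

**Lemma C.3.** For any law of the records and any $\mathcal F$-measurable $f_0,\dots,f_n\in[-1,1]$,

$$
\mathbb E\Big(\sum_i\pi_if_i\Big)^2\le\sum_{i\ne j}\mathbb E[O_iO_jf_if_j]+N\Lambda.
$$

*Proof.* Put $A_t=\bar\xi_t\bar\xi_t^\top+\Sigma_t-R_t$. Then $A_t\succeq\bar\xi_t\bar\xi_t^\top$, and $A_t+R_t$ agrees with $M_t$ off the diagonal. Lemmas C.1 and C.2 and Equation 5 give

$$
\mathbb E_{t-1}A_{t,ii}\le\mathbb E_{t-1}[\bar\xi_{t,i}^2+v_{t,i}]\le1+\varepsilon. \tag{9}
$$

Define a matrix $\Psi$ by

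$$
\Psi_{ij}=\prod_tA_{t,ij}+\sum_tR_{t,ij}\prod_{l\ne t}A_{l,ij}.
$$

Entrywise products of positive semidefinite matrices are positive semidefinite. Hence the first term dominates $\pi\pi^\top$ and the second is positive semidefinite. It follows that

$$
\Big(\sum_i\pi_if_i\Big)^2\le f^\top\Psi f\le\sum_{i\ne j}f_if_j\prod_tM_{t,ij}+\sum_i\Psi_{ii}+\sum_{i\ne j}\Big|\prod_tM_{t,ij}-\Psi_{ij}\Big|. \tag{10}
$$

By Lemma B.1, the first sum has expectation $\sum_{i\ne j}\mathbb E[O_iO_jf_if_j]$. For the second, successive conditioning with Equations 6 and 9 gives

$$
\mathbb E\Psi_{ii}\le e^{T\varepsilon}(1+3T\rho).
$$

For the third, expand $\prod_t(A_{t,ij}+R_{t,ij})$ and group the terms by the first two steps $t<t'$ that contribute a factor $R$. For $i\ne j$,

$$
\prod_tM_{t,ij}-\Psi_{ij}=\sum_{t<t'}R_{t,ij}R_{t',ij}\prod_{l<t',\,l\ne t}A_{l,ij}\prod_{l>t'}M_{l,ij}.
$$

Fix $t<t'$ and take absolute values. The factors $M_{l,ij}$ with $l>t'$ are nonnegative with conditional mean one, so they integrate out. Put $\omega_i=\prod_{l<t',\,l\ne t}A_{l,ii}$. Positive semidefiniteness bounds the absolute value of the product of the $A_{l,ij}$ by $\sqrt{\omega_i\omega_j}$. The inequality between arithmetic and geometric means, followed by Lemma C.1, gives

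$$
\begin{aligned}
\sum_{i\ne j}|R_{t,ij}R_{t',ij}|\sqrt{\omega_i\omega_j}
&\le\frac12\sum_{i\ne j}\Big(\omega_iD_{t',i}\frac{R_{t,ij}^2}{D_{t,j}}+\omega_jD_{t,j}\frac{R_{t',ij}^2}{D_{t',i}}\Big)\\
&\le\sum_i\omega_i\big(D_{t',i}v_{t,i}+D_{t,i}v_{t',i}\big).
\end{aligned}
$$

Each product on the last line has one nonnegative factor per step. By Equations 6 and 9 and Lemma C.2, the last line has expectation at most $6N\rho\varepsilon e^{T\varepsilon}$. There are at most $T^2/2$ pairs $t<t'$. The last two sums in Equation 10 thus have total expectation at most

$$
Ne^{T\varepsilon}\big(1+3T\rho(1+T\varepsilon)\big)\le N\Lambda.\qquad∎
$$

### C.4 Comparison with the Oracle

*Calibration error.* Let $f_i=\mathbb Q(p^*(z_i)\le\alpha\mid V,z_i)-\alpha$, where the probability is over $u$. This is a fixed function of $(V,z_i)$, and for each value of $V$ it integrates to zero under $\mathcal D$. Under the law $O_iO_j\cdot\mathbb Q$ with $i\ne j$, the variables $V,z_i,z_j$ are independent. Hence $\mathbb E[O_iO_jf_if_j]=0$, and Lemma C.3 gives $\mathbb E(\sum_i\pi_if_i)^2\le N\Lambda$.

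Given $\mathcal F$, order the pairs $(s,u)$ by decreasing $s$ and then increasing $u$. Both p-values are nondecreasing in this order, so the two exclusion regions are nested. Give the pair $(s_i,u)$ the measure $\pi_i\,du$. By Equation 4, DCP's region has measure $\alpha\Pi$. The oracle's has measure $\alpha\Pi+\sum_i\pi_if_i$. Their symmetric difference therefore has measure $|\sum_i\pi_if_i|$. The symmetry argument of Appendix B now gives

$$
\Delta=\frac1N\,\mathbb E\Big|\sum_i\pi_if_i\Big|\le\sqrt{\Lambda/N}.
$$

*A fixed candidate.* Fix $z_0=z$ and condition on $u$. Take

$$
f_i=\mathbf 1\{s_i>s_0\}+u\mathbf 1\{s_i=s_0\}-p^*(z).
$$

For $i\ne j$, at least one index, say $i$, is nonzero. Under $O_iO_j\cdot\mathbb Q$, the record $z_i$ is independent of $(V,z_j)$, so again $\mathbb E[O_iO_jf_if_j]=0$. Thus $\mathbb E(\sum_i\pi_if_i)^2\le N\Lambda$. Applying Lemma C.3 with every $f_i=1$, and using $\mathbb E\Pi=N$, also gives $\mathbb E(\Pi-N)^2\le N\Lambda$.

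Since $\Pi(\hat p-p^*)=\sum_i\pi_if_i$ and $|\hat p-p^*|\le1$,

$$
|\hat p-p^*|\le\frac1N\Big|\sum_i\pi_if_i\Big|+\Big|1-\frac\Pi N\Big|.
$$

The right side has $L^2(\mathbb Q)$ norm at most $2\sqrt{\Lambda/N}$. Equation 9 gives $\mathbb E\pi_0^2\le e^{\mu^2+1}$. By Lemma B.1 and Cauchy–Schwarz,

$$
\mathbb E_{\mathbb P}|\hat p-p^*|=\mathbb E\big[\pi_0|\hat p-p^*|\big]\le2e^{(\mu^2+1)/2}\sqrt{\Lambda/N}.\qquad∎
$$

## D Proofs for the Lower Bounds

Both proofs use $w_0=0$ and $w_t=w_{t-1}-G_t$. Let $n_i=\sum_tb_{t,i}$, which is Binomial$(T,q)$. For $k\ge8$, Chebyshev's inequality gives

$$
\mathbb P(|n_i-k|\le k/2)\ge1/2. \tag{11}
$$

### D.1 Proof for Proposition 3.1

In the first instance, the records are a uniformly random permutation of the standard basis of $\mathbb R^N$. Take $g(w,z)=z$ and $s(w,z)=w^\top z/(\sigma\sqrt T)$. The scores are independent. The test score has law $H_0=\mathcal N(0,1)$. Each training score has the law $H_1$ of $\zeta-B$, where $\zeta\sim H_0$ is independent of $B=n_1/(\sigma\sqrt T)$. Note that $\mathbb EB=\mu_0$ and $\mathbb EB^2\le2\mu_0^2$.

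In the second instance, the records are i.i.d. from $H_1$, with $g=0$ and $s(w,z)=z$. Its oracle excludes scores above the threshold $\tau$ satisfying $H_1((\tau,\infty))=\alpha$. Let $\bar\Phi$ be the standard normal tail function. Equation 11 gives

$$
\alpha=\mathbb E\bar\Phi(\tau+B)\le\tfrac12\bar\Phi(\tau)+\tfrac12\bar\Phi(\tau+\mu_0/2).
$$

The right side is continuous and decreasing in $\tau$, and is below $\alpha$ at $\bar\Phi^{-1}(\alpha)$. Hence $\bar\Phi(\tau)\ge\alpha+c_0$ for some $c_0=c_0(\alpha,\mu_0)>0$.

On the first instance, a valid calibrator must therefore disagree with the rule $\mathbf 1\{s_0>\tau\}$ with probability at least $c_0$. The two laws of the score vector differ only in $s_0$. Jensen's inequality gives

$$
\frac{dH_0}{dH_1}(s)=\frac1{\mathbb Ee^{-sB-B^2/2}}\le e^{s\mu_0+\mu_0^2},\qquad
\int\Big(\frac{dH_0}{dH_1}\Big)^2dH_1\le e^{2\mu_0^2}.
$$

By Cauchy–Schwarz, the error on the second instance satisfies $c_0^2\le e^{2\mu_0^2}\Delta$. ∎

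### D.2 Proof for Theorem 4.1

Let the records $z_i=(a_i,r_i)$ be i.i.d. uniform on $\{-1,1\}\times[0,1]$, and take $g(w,z)=a$. For $\theta\in\{-1,1\}$, consider the instance with score

$$
s^\theta(z)=r+\mathbf 1\{a=\theta\}.
$$

Its oracle's exclusion indicator is $\chi^*_\theta=\mathbf 1\{a_0=\theta,\ r_0\ge1-2\alpha\}$. Let $\chi_\theta$ be the calibrator's exclusion indicator, with both instances built on the same data and run. Put $\Delta_\theta=\mathbb E|\chi_\theta-\chi^*_\theta|$.

Let $K=\sum_{i=0}^na_i$. For each possible value $c$ of $K$, define another instance. Its records are drawn conditionally on $K=c$, so they are exchangeable. Its score is $s(w,z)=s^{\operatorname{sign}(w+kc)}(z)$. On any run of this instance, the calibrator receives exactly the input it would receive in instance $\theta=\operatorname{sign}(w_T+kc)$. Applying validity for each $c$ and averaging gives

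$$
\mathbb E\chi_\Theta\le\alpha,\qquad\Theta=\operatorname{sign}(w_T+kK).
$$

We have $w_T+kK=ka_0-W$, where

$$
W=\sum_{i=1}^n(n_i-k)a_i+\sigma\sum_{t=1}^T\zeta_t.
$$

This variable is symmetric, has a continuous law, and is independent of $z_0$. Hence

$$
\mathbb E\chi^*_\Theta=2\alpha\,\mathbb P(\Theta=a_0)=\alpha\big(1+\mathbb P(|W|<k)\big).
$$

Since $|\chi_\Theta-\chi^*_\Theta|\le\sum_\theta|\chi_\theta-\chi^*_\theta|$, it follows that

$$
\Delta_1+\Delta_{-1}\ge\alpha\,\mathbb P(|W|<k). \tag{12}
$$

It remains to bound this probability. The variance of $W$ is $\tau^2=T(nq(1-q)+\sigma^2)$. By symmetry of its summands, $W$ has the law of $W'-W''+W'''$, with the three terms independent. Here $W'$ and $W''$ are identically distributed and centered, each with variance at most $\tau^2/2$. The term $W'''$ is zero if $n$ is even, and is one summand $(n_i-k)a_i$ otherwise.

Chebyshev's inequality gives $\mathbb P(|W'|\le\tau)\ge1/2$. Cover $[-\tau,\tau]$ by at most $1+4\tau/k$ disjoint half-open intervals of length $k/2$. By Cauchy–Schwarz, $W'$ and $W''$ fall in the same interval with probability at least $1/(4(1+4\tau/k))$. Together with Equation 11, this gives

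$$
\mathbb P(|W|<k)\ge\frac1{8(1+4\tau/k)}\ge\frac1{40}\min\{1,k/\tau\}.
$$

Finally, $k^2/\tau^2=k/((1-q)n+\sigma^2/q)$. By Equation 12, one of the two i.i.d. instances has the claimed error. ∎
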